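\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\eps}{\varepsilon}

\title{Minimax Estimation of Discrete Distributions\\ under Every $f$-Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many independent samples are needed to estimate a distribution on $k$ symbols with expected $f$-divergence at most $\delta$. The answer is an explicit expression in $f$, $k$ and $\delta$, with upper and lower bounds that match up to universal constant factors in the sample size, the alphabet size and the accuracy. It holds for every convex generator and over the whole simplex, without smoothness or growth conditions. As consequences, we characterize the divergences that can be learned at the classical rate $k/n$ and those that can be learned at an exponential rate. We also show that no estimator is rate-optimal for all hockey-stick divergences at once.
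\end{abstract}

\section{Introduction}

How many samples does it take to learn a distribution on $k$ symbols? The answer depends on the loss, and many of the losses used in statistics and information theory are $f$-divergences \citep{csiszar}. They have mostly been studied one at a time. The main general result is due to \citet{kamath}: if $f$ is sufficiently smooth and grows subexponentially, $k$ is fixed, and all probabilities are bounded away from zero, then the minimax risk is asymptotic to $(k-1)f''(1)/(2n)$. Under these assumptions all divergences behave alike.

\citet{ueno} recently showed how different the picture can be without them. They considered the hockey-stick divergence $E_\gamma$, whose generator $(t-\gamma)_+$ vanishes near $1$, and found a minimax risk that decays exponentially in $n/k$. So the difficulty of a divergence is not determined by $f''(1)$, and one would like to know what does determine it. Every $f$-divergence is a mixture of forward and reverse hockey-stick divergences (see \citealp{sason}), which suggests solving the problem for each threshold and integrating. This turns out to fail, because different thresholds require incompatible estimators.

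In this work we answer the question for all generators. The sample complexity is a sum of three explicit terms: the cost of avoiding underestimation, the cost of avoiding overestimation, and the cost of doing both for the same symbol. The constants do not depend on $f$. The generator may therefore vary with $k$ and $n$, or encode several requirements at once, and sample sizes smaller than $k$ are covered. To our knowledge, no characterization for general $f$ on the whole simplex was available, even with constants depending on $f$.

\section{Notation and background}

Let $\Delta_k$ be the set of distributions on $[k]$, where $k\ge2$. Given an i.i.d.\ sample $X^n$ from $p\in\Delta_k$, let $T_i$ be the count of symbol $i$ and $\hat p_i=T_i/n$. Logarithms are natural and $\log_+x=\max\{\log x,0\}$. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

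A \emph{generator} is a convex function $f:(0,\infty)\to\mathbb R$ with $f(1)=0$. It defines
\[
D_f(p\|q)=\sum_{i=1}^k q_if(p_i/q_i).
\]
As usual, $f(0)=\lim_{v\to0}f(v)$, a term with $q_i=0<p_i$ equals $p_if'(\infty)$ where $f'(\infty)=\lim_{u\to\infty}f(u)/u$, and a term with $p_i=q_i=0$ is zero. Subtracting a supporting line at $1$ from $f$ does not change $D_f$, so \emph{we assume throughout that $f\ge0$}. Any supporting line may be used. The minimax risk and the sample complexity are
\[
R_f(k,n)=\inf_{q:[k]^n\to\Delta_k}\ \sup_{p\in\Delta_k}\bbE\,D_f(p\|q(X^n)),
\qquad
n_f(k,\delta)=\inf\{n\ge1:R_f(k,n)\le\delta\}.
\]

For small $\delta$, the sample complexity is of order $k/\delta^2$ in total variation \citep{han,kamath}, and of order $k/\delta$ in Kullback--Leibler divergence \citep{braess,paninski} and in $\chi^2$-divergence \citep{kamath}. For $E_\gamma(p\|q)=\sum_i(p_i-\gamma q_i)_+$ with $1<\gamma<k$, \citet{ueno} placed the risk between $\frac{k}{n+k}(1-\gamma/k)^{n+k}$ and $\exp(-n(\gamma-1)^2/(2\gamma k))$, gave further bounds by comparison with total variation, and left the dependence on $\gamma$ open. Also close to our work are the high-probability results of \citet{mourtada} for Kullback--Leibler divergence and \citet{louati} for $\chi^2$-divergence. They show that the optimal amount of smoothing depends on the confidence level.

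\section{Main contributions}

We first define the quantity that governs the problem. We then state the upper bound, the lower bound, and some consequences.

\subsection{The complexity of a generator}

Fix $\delta>0$ and a real number $K>0$, which plays the role of the alphabet size. Put $F=f/\delta$. The ratios $p_i/q_i$ that are too costly at accuracy $\delta$ form the sets
\[
U=\{u>1:F(u)\ge u\},\qquad V=\{0<v<1:F(v)\ge1\}.
\]
When nonempty, they have the form $U=[u_*,\infty)$ and $V=(0,v_*]$, and we put
\[
\theta_+=1-1/u_*,\qquad \theta_-=1-v_*.
\]
Each of the next three terms is zero if it refers to an empty $U$ or $V$. Also, $\sup\emptyset=0$ and $\inf\emptyset=\infty$.

\paragraph{Underestimation.} Let
\[
A_+=\frac1{\theta_+}\ \sup_{u\in U,\ u\le K/\theta_+}\frac{\log(eF(u)/u)}{u-1}.
\]

\paragraph{Overestimation.} For integers $j\ge1$, let $w_j=\sup_{v\in V}vF(v)^{1/j}$ and $\mu_j(r)=(r/j)^j$. Call $r>0$ \emph{admissible} if there is an integer $J\ge r$ such that
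\begin{equation}\label{eq:adm}
w_J\le\mu_J(r),\qquad
w_j\le\mu_j(r)\,e^{K\mu_{j+1}(r)}\quad\text{for all integers } r\le j<J.
\end{equation}
Let
\[
A_-=\frac1{\theta_-}\inf\{r:r\text{ is admissible}\}.
\]
Unless $v_*$ is small, this term has a simpler form, parallel to $A_+$:
\begin{equation}\label{eq:kappa}
\frac{v_*\kappa}{\theta_-}\le A_-\le\frac{\lceil\kappa\rceil}{\theta_-},
\qquad\text{where}\quad
\kappa=\sup_{v\in V}\frac{\log F(v)}{\log(1/v)}\in(0,\infty].
\end{equation}
Indeed, $w_J\le1$ if and only if $\kappa\le J$. Thus $r=\lceil\kappa\rceil$ is admissible when finite. Conversely, \eqref{eq:adm} gives $v_*\le w_J\le r/J\le1$, so $r\ge v_*\kappa$.

\paragraph{Both errors on one symbol.} For $u\in U$ and $v\in V$, write $\phi=\min\{F(u),F(v)\}$ and
\[
\psi(u,v)=\frac{u\,\phi}{(u-v)^2}\left(1+\log_+\frac{F(u)}{u+\phi}+\frac{\log(F(v)/\phi)}{\log(eu/v)}\right).
\]
Let
\[
A_0=\sup\{\psi(u,v):u\in U,\ v\in V,\ u\le K\phi\}.
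\]

Finally, define
\[
N_f(K,\delta)=1+K\,(A_++A_-+A_0).
\]

\subsection{Upper bound}

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ such that, for every generator $f$, every $k\ge2$ and every $\delta>0$,
\[
n\ge C\,N_f(2k,\delta)\quad\Longrightarrow\quad R_f(k,n)\le14\,\delta .
\]
\end{theorem}

\begin{proof}[Proof sketch]
We build three estimates and merge them. The first only has to avoid underestimation, and it adds a constant to the counts. The second only has to avoid overestimation. It subtracts a constant or, if very large errors are tolerated, puts all its mass on symbols seen many times. The third avoids both errors but need not sum to one, so it can be built one symbol at a time. The full proof is in Section~\ref{sec:upper}.
\end{proof}

\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ such that, for every generator $f$, every $k\ge2$, $n\ge1$ and $\delta>0$,
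\[
R_f(k,n)\le\delta/4000\quad\Longrightarrow\quad n\ge c\,N_f(k/32,\delta).
\]
\end{theorem}

\begin{proof}[Proof sketch]
For most terms we use one heavy symbol and many light ones. A small risk forces the estimate of a typical light symbol into an interval, and we then plant symbols for which that interval is costly. When $\theta_-$ is not small, the estimator can put its mass on the heavy symbol. We then use a prior without heavy symbols, which challenges all observed counts simultaneously. The full proof is in Section~\ref{sec:lower}.
\end{proof}

Together, the two theorems give the characterization
\begin{equation}\label{eq:main}
c\,N_f(k/32,\,4000\,\delta)\ \le\ n_f(k,\delta)\ \le\ C\,N_f(2k,\,\delta/14).
\end{equation}

\subsection{Consequences}

Call $f$ \emph{tame} if
\[
\min\{f(0),f'(\infty)\}<\infty,\qquad
f(u)\le e^{O(u)}\ \ (u\to\infty),\qquad
f(v)\le v^{-O(1)}\ \ (v\to0).
\]

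\begin{corollary}\label{cor:rates}
Let $f$ be a generator. In \textup{(b)} and \textup{(c)}, the bounds are required for all $k\ge2$ and $0<\delta\le1/2$, with constants depending only on $f$.
\begin{enumerate}
\item[\textup{(a)}] $\sup_k n_f(k,\delta)/k<\infty$ for every $\delta>0$ if and only if $f$ is tame.
\item[\textup{(b)}] $n_f(k,\delta)=O(k/\delta)$ if and only if $f$ is tame and $f(t)=O((t-1)^2)$ as $t\to1$.
\item[\textup{(c)}] $n_f(k,\delta)=O(k\log(1/\delta))$ if and only if $f$ is tame and vanishes on $(0,\gamma]$ or on $[1/\gamma,\infty)$ for some $\gamma>1$.
\end{enumerate}
\end{corollary}

Part (b) says exactly when the rate $k/n$ of \citet{kamath} is achievable on the whole simplex, uniformly in $k$. It covers the power divergences of every real order. Part (c) identifies all divergences with the exponential behavior discovered by \citet{ueno}.

Since the constants in \eqref{eq:main} are universal, we can also apply it to weighted sums of losses.

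\begin{corollary}\label{cor:hs}
Let $k\ge96$, $\gamma=1+\eps$ with $0<\eps\le1$, and $0<\delta_1,\delta_2\le c\eps$ for a small universal $c$. Up to universal constants, the least $n$ for which an estimator satisfies $\sup_p\bbE E_\gamma(p\|q)\le\delta_1$ is
\begin{align*}
&\textup{(a)}\quad \frac{k}{\eps^2}\log\frac{\eps}{\delta_1}
&&\text{if nothing else is required;}\\
&\textup{(b)}\quad \frac{k}{\delta_2^2}+\frac{k}{\eps\delta_2}\log\frac{\eps}{\delta_1}
&&\text{if it must also satisfy } \sup_p\bbE\,\TV(p,q)\le\delta_2;\\
&\textup{(c)}\quad \frac{k\,(1+|\log(\delta_1/\delta_2)|)}{\eps\max\{\delta_1,\delta_2\}}
&&\text{if it must also satisfy } \sup_p\bbE E_\gamma(q\|p)\le\delta_2.
\end{align*}
\end{corollary}

By (b), when $n/k$ is large, an estimator with total variation risk $O(\sqrt{k/n})$ has $E_2$-risk at least $\exp(-O(\sqrt{n/k}))$, although the minimax $E_2$-risk is $\exp(-\Theta(n/k))$. Adaptation to the threshold is therefore impossible. By (c), the two-sided requirement familiar from differential privacy costs $k/(\eps\delta)$ samples when $\delta_1=\delta_2=\delta$, so the exponential regime disappears.

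\begin{remark}[Why $A_-$ needs its full definition]
Let $f(t)=(1-\gamma t)_+$, which generates $E_\gamma(q\|p)$, with $\delta\le c$ and $\gamma\ge14/\delta$. At both accuracies in \eqref{eq:main} we have $A_+=A_0=0$, $\theta_-\ge1/2$, $w_j\le1$ and $w_j\asymp\gamma^{-1}\delta^{-1/j}$. For fixed $r$ and $J$, the second condition in \eqref{eq:adm} holds once $K$ is large. Hence, for all sufficiently large $k$,
\[
n_f(k,\delta)\asymp k\,\min_{j\in\{1,2,\dots\}}\ j\,\gamma^{-1/j}\delta^{-1/j^2}.
\]
The $j$th term corresponds to trusting only symbols seen at least $j$ times. For smaller $k$, the second condition in \eqref{eq:adm} accounts for samples that contain too few such symbols.
\end{remark}

\begin{remark}[Tightness]
The constants in \eqref{eq:main} are not optimized. The result does not give leading constants or exact error exponents. It also locates thresholds at which the problem becomes trivial, such as $\gamma=k$ for $E_\gamma$, only up to a constant factor.
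\end{remark}

\section{Proofs}

\subsection{Preliminaries}

We work with $F=f/\delta$. Let $\ell(x,y)=yF(x/y)\ge0$, with the conventions of Section~2. The function $\ell$ is jointly convex and homogeneous, hence subadditive. For fixed $x$, it is nonincreasing in $y\le x$ and nondecreasing in $y\ge x$.

Let $d(y,x)=y\log(y/x)-y+x$, with $d(0,x)=x$ and $d(y,0)=\infty$ for $y>0$. This function is homogeneous, $\KL(p\|p')=\sum_id(p_i,p_i')$, and
\begin{equation}\label{eq:d}
\frac{(x-y)^2}{2\max\{x,y\}}\le d(y,x)\le\frac{(x-y)^2}{x}.
\end{equation}
For all real $s$ we have $\bbE e^{sT_i}\le\exp(np_i(e^s-1))$. This gives the Chernoff bounds: $\bbP(\hat p_i\ge y)$ for $y\ge p_i$, and $\bbP(\hat p_i\le y)$ for $y\le p_i$, are at most $e^{-nd(y,p_i)}$. Hence $\bbP(nd(\hat p_i,p_i)\ge s)\le2e^{-s}$, and by integration
\begin{equation}\label{eq:mgf}
\bbE\,e^{nd(\hat p_i,p_i)/2}\le3.
\end{equation}

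For $u\in U$ and $v\in V$, abbreviate
\[
\sigma=\frac{(u-v)^2}{u},\qquad L=\log\frac{eu}{v},\qquad
\Lambda_+=\log_+\frac{F(u)}{u+\phi},\qquad \Lambda_-=\log\frac{F(v)}{\phi},
\]
so that $\psi=(\phi/\sigma)(1+\Lambda_++\Lambda_-/L)$. We will use
\begin{equation}\label{eq:uv}
d(v,u)\le\sigma,\quad d(u,v)\le4\sigma L,\quad
d\bigl(\tfrac{u+v}2,u\bigr)\ge\frac\sigma8,\quad
d\bigl(\tfrac{u+v}2,v\bigr)\ge\frac{\sigma L}{40}.
\end{equation}
The first and third inequalities follow from \eqref{eq:d}. So does the second if $u\le2v$; otherwise $d(u,v)\le uL\le4\sigma L$. The fourth follows from \eqref{eq:d} if $L\le5$; otherwise its left side is at least $\frac u2(L-2-\log2)\ge\sigma L/5$.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

Here $K=2k$. Define the excess losses
\[
g_+(x,y)=(\ell(x,y)-x)_+\ind{x>y},\qquad
g_-(x,y)=y\,(F(x/y)-1)_+\ind{x<y},
\]
and let $G_\pm(p,a)=\sum_ig_\pm(p_i,a_i)$. The function $g_+$ is nonincreasing in $y$, and $g_-$ is nondecreasing in $y$. If $U$ is empty then $g_+\equiv0$, and if $V$ is empty then $g_-\equiv0$. For $p,q\in\Delta_k$,
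\[
D_F(p\|q)\le2+G_+(p,q)+G_-(p,q).
\]

\begin{lemma}\label{lem:merge}
Given $q^+,q^-\in\Delta_k$ and $a\in[0,\infty)^k$, there is $q\in\Delta_k$ such that for all $p\in\Delta_k$,
\[
D_F(p\|q)\le2+G_+(p,q^+)+G_-(p,q^-)+G_+(p,a)+G_-(p,a).
\]
\end{lemma}

\begin{proof}
If $\sum_ia_i\ge1$, the segment from $a$ to the coordinatewise minimum of $a$ and $q^+$ contains a point $q\in\Delta_k$. By monotonicity, $G_-(p,q)\le G_-(p,a)$ and $G_+(p,q)\le G_+(p,a)+G_+(p,q^+)$. If $\sum_ia_i<1$, argue in the same way with the coordinatewise maximum of $a$ and $q^-$.
\end{proof}

The next three lemmas supply $q^+$, $a$ and $q^-$. With Lemma~\ref{lem:merge} they give $R_F(k,n)\le2+1+9+2=14$, which proves the theorem. The first lemma adapts the Chernoff analysis of add-constant estimators by \citet{ueno}.

\begin{lemma}
If $n\ge32kA_+$, there is an estimator $q^+$ with values in $\Delta_k$ such that $\bbE G_+(p,q^+)\le1$ for all $p$.
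\end{lemma}

\begin{proof}
We may assume $U\ne\emptyset$. Let $\beta=\theta_+/(2k)$ and $q_i^+=(1-\theta_+/2)\hat p_i+\beta$. Fix $u\in U$ and put $t=1-1/u\ge\theta_+$. The event $p_i\ge uq_i^+$ can occur only if $p_i\ge u\beta$, in which case $u\le K/\theta_+$. On this event,
\[
\hat p_i\le\frac{(1-t)p_i-\beta}{1-\theta_+/2}\le p_i-\Bigl(\frac{tp_i}2+\beta\Bigr).
\]
Moreover, $p_i\ge u\beta$ gives
\[
\frac{(tp_i/2+\beta)^2}{2p_i}\ge\frac{t^2u\beta}8+\frac{t\beta}2\ge\frac{\beta(u-1)}8 .
\]
By the Chernoff bound and \eqref{eq:d},
\[
\bbP(p_i\ge uq_i^+)\le e^{-n\theta_+(u-1)/(16k)}\le(eF(u)/u)^{-2}.
\]
The function $F(u)/u$ is continuous and increasing on $U$, and equals $1$ at $u_*$. Therefore $\bbE g_+(p_i,q_i^+)\le p_i\int_1^\infty(es)^{-2}\,ds\le p_i$. Sum over $i$.
\end{proof}

In the next lemma, the only obstruction to estimating a single probability is a pair of hypotheses. This is in the spirit of \citet{donoho}.

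\begin{lemma}
If $n\ge80kA_0$, there is an estimator $a$ with values in $[0,1]^k$ such that $\bbE[G_+(p,a)+G_-(p,a)]\le9$ for all $p$.
\end{lemma}

\begin{proof}
We claim that for each $y\in[0,1]$ there is $z=z(y)\in[0,1]$ such that, for all $x\in[0,1]$,
\begin{equation}\label{eq:two}
g_+(x,z)\le\Bigl(x+\frac1k\Bigr)e^{nd(y,x)/2},\qquad
g_-(x,z)\le\frac1k\,e^{nd(y,x)/2}.
\end{equation}
The lemma then follows from \eqref{eq:mgf} with $a_i=z(\hat p_i)$.

The set of $z\in[0,1]$ that satisfy the first inequality for all $x$ is closed and contains $1$. Let $z(y)$ be its least element, and suppose that the second inequality fails at some $x_-$. Then $z(y)>0$. We may assume $x_->0$: failure at $x_-=0$ forces $y=0$, and then persists for small $x_->0$. Take $z>0$ slightly below $z(y)$. The second inequality still fails at $x_-$, and the first now fails at some $x_+$.

Put $u=x_+/z$ and $v=x_-/z$. Both excess losses are positive, so $u\in U$ and $v\in V$. The two failures imply
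\[
e^{nd(y,x_+)/2}<\frac{kzF(u)}{1+kzu},\qquad e^{nd(y,x_-)/2}<kzF(v).
\]
In particular $\omega:=kz\phi>1$. Thus $u\le1/z<k\phi$, and $\psi(u,v)\le A_0$. The two right sides equal $\omega F(u)/(\phi+\omega u)$ and $\omega F(v)/\phi$, so
\[
\tfrac n2\,d(y,x_\pm)<\log\omega+\Lambda_\pm\le kz\phi\,(1+\Lambda_\pm).
\]
If $y\le(x_++x_-)/2$, then $d(y,x_+)\ge z\sigma/8$ by \eqref{eq:uv}. Otherwise $d(y,x_-)\ge z\sigma L/40$. In both cases $n<80k\psi(u,v)\le80kA_0$, a contradiction.
\end{proof}

\begin{lemma}
If $n\ge C(1+kA_-)$, there is an estimator $q^-$ with values in $\Delta_k$ such that $\bbE G_-(p,q^-)\le2$ for all $p$.
\end{lemma}

\begin{proof}
We may assume $V\ne\emptyset$. Take an admissible $r\le2\theta_-A_-$, with $J$ as in \eqref{eq:adm}. Set
\[
B=1000,\qquad m=\lceil20Bkr\rceil,\qquad \rho=\frac m{20k}\ge Br,\qquad j_0=\lceil2\rho\rceil.
\]
Both estimators below give no mass to unseen symbols, so we ignore symbols with $p_i=0$.

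\emph{Case 1: $J<j_0$.} Then $1\le J<2\rho\le2Br+1/20$, so $J\le3Br$. For $C$ large this gives $n\ge16kJ/\theta_-$. Since $w_J\le1$, we have $F(v)\le v^{-J}$ on $V$. We subtract a constant from the counts, as in absolute discounting \citep{ney}, and renormalize:
\[
q_i^-\propto(\hat p_i-\beta)_+,\qquad \beta=\theta_-/(2k).
\]
The normalizing sum is at least $1-\theta_-/2\ge\sqrt{v_*}$. For $v\in V$, the event $p_i\le vq_i^-$ therefore implies $\hat p_i\ge\beta+p_ie^s$, where $e^s=v^{-1/2}$. By Markov's inequality applied to $e^{sT_i}$, its probability is at most
\[
\exp\bigl(np_i(e^s-1-se^s)-ns\beta\bigr)\le v^{n\beta/2}\le v^{4J}.
\]
Hence $W_i=(q_i^-/p_i)^{J+1}\ind{p_i\le v_*q_i^-}$ satisfies $\bbP(W_i\ge t)\le t^{-2}$ for $t\ge1$, and $\bbE W_i\le2$. Since $g_-(p_i,q_i^-)\le p_iW_i$, the claim follows.

\emph{Case 2: $J\ge j_0$.} For $C$ large we have $n\ge2m$, so we can take two independent samples of size $m$. For $j_0\le j\le J$, let $T^{(j)}_i$ be the count of $i$ in the first sample if $j$ is odd, and in the second if $j$ is even. Put
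\[
S_j=\sum_i\lfloor T_i^{(j)}/j\rfloor,\qquad \nu_j=(\rho/j)^j\ge B^j\mu_j(r).
\]
Call $j$ \emph{available} if $S_j\ge k\nu_j$. We output $q_i^-=\lfloor T_i^{(j)}/j\rfloor/S_j$ for the largest available $j$. The index $j_0$ is always available. Indeed, if $j_0=1$ then $S_1=m\ge k\rho$. Otherwise $j_0\le4\rho$, so $S_{j_0}\ge m/j_0-k\ge4k$.

We first show that
\begin{equation}\label{eq:avail}
\bbP(S_j<k\nu_j)\le2e^{-k\nu_j}.
\end{equation}
Let $S_j'$ be the same statistic for a sample whose size is Poisson with mean $m/2=10k\rho$. The count of symbol $i$ then splits into $\lfloor5kp_i\rfloor$ independent Poisson variables of mean $2\rho$ and a remainder. There are at least $4k$ such variables in total. Each is at least $j$ with probability at least $(1-e^{-2\rho/j})^j\ge\nu_j$, because $\rho/j\le1/2$. So $S_j'$ dominates a $\mathrm{Binomial}(4k,\nu_j)$ variable, and $\bbE e^{-S_j'}\le e^{-2k\nu_j}$. The Poisson sample size is at most $m$ with probability at least $1/2$, and the statistic is nondecreasing as observations are added. Thus $\bbE e^{-S_j}\le2e^{-2k\nu_j}$, and Markov's inequality gives \eqref{eq:avail}.

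Next, $F(v)\le(w_j/v)^j$ on $V$. So when the index $j$ is used,
\[
G_-(p,q^-)\le Z_j:=\frac{w_j^j}{(k\nu_j)^{j+1}}\sum_ip_i^{-j}\lfloor T_i^{(j)}/j\rfloor^{j+1}.
\]
For integers $t\ge0$, we have $\lfloor t/j\rfloor^{j+1}\le\frac tj\binom tj=\binom tj+\frac{j+1}j\binom t{j+1}$. The expectation of the sum over $i$ is therefore at most
\[
\frac{m^j}{j!}\Bigl(k+\frac mj\Bigr)\le11k\,(20ek)^j\nu_j .
\]
Hence $\bbE Z_j\le11(20e\,w_j/\nu_j)^j$. By \eqref{eq:adm}, $\bbE Z_J\le11(20e/B)^J$, and for $j<J$,
\[
\bbE Z_j\le11(20e/B)^j\,e^{2jk\mu_{j+1}(r)}\le11(20e/B)^j\,e^{k\nu_{j+1}}.
\]
An index $j<J$ is used only if $j+1$ is unavailable. This event depends on the other sample, so it is independent of $Z_j$. By \eqref{eq:avail},
\[
\bbE G_-(p,q^-)\le22\sum_{j\ge1}(20e/B)^j\le2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Here $K=k/32$. By assumption, there is an estimator $q$ with
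\[
\sup_p\bbE D_F(p\|q)\le\eta:=1/3000.
\]
We show that each of $A_0$, $A_+$ and $A_-$ is at most $Cn/k$. Since $n\ge1$, this proves the theorem.

The following lemma changes one coordinate at a time, as in the method of \citet{assouad}. Related constructions, with a light symbol planted next to a heavy one, are used by \citet{mourtada} and \citet{louati}.

\begin{lemma}\label{lem:plant}
Let $0<a\le1/(2k)$, $0<b\le1/4$ and $\lambda>0$, and let $I\subseteq[0,1]$ be an interval. Assume that
\begin{enumerate}
\item[\textup{(i)}] $D_F(p\|p')\ge1/16$ whenever $p,p'\in\Delta_k$ and at least $k/4$ symbols have $p_i=a$ and $p_i'\notin I$;
\item[\textup{(ii)}] $\ell(b,y)\ge\lambda$ for all $y\in I$.
\end{enumerate}
Then $12\,n\,d(a,b)\ge1+\log(8\lambda\min\{k,1/b\})$.
\end{lemma}

\begin{proof}
Let $s=\lfloor\min\{k/2,1/(4b)\}\rfloor$, so that $s\ge1$ and $s\ge\min\{k,1/b\}/8$. For $S\subseteq[k-1]$ with $|S|\le s$, let $p^S$ equal $b$ on $S$ and $a$ on $[k-1]\setminus S$. Symbol $k$ receives the remaining mass, which is at least $1/4$.

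Draw $S$ uniformly among the sets of size $s-1$, and draw $i$ uniformly among the $k-s\ge k/2$ elements of $[k-1]\setminus S$. Let $P_0$ and $P_1$ be the laws of $(S,i,X^n)$ when the sample comes from $p^S$ and from $p^{S\cup\{i\}}$, respectively. By \eqref{eq:d},
\[
\KL(P_0\|P_1)\le n\bigl(d(a,b)+4(a-b)^2\bigr)\le3n\,d(a,b).
\]
Under $P_0$, the index $i$ is independent of the sample given $S$. So (i) and Markov's inequality give $P_0(q_i\in I)\ge(1-16\eta)/2\ge1/4$. Under $P_1$, given $S\cup\{i\}$ and the sample, $i$ is uniform on $S\cup\{i\}$. So (ii) gives $s\lambda P_1(q_i\in I)\le\eta$. By data processing,
\[
3n\,d(a,b)\ge P_0(q_i\in I)\log\frac1{P_1(q_i\in I)}-\log2\ge\frac14\log\frac{s\lambda}{16\eta}.
\]
It remains to note that $1/(128\eta)\ge8e$.
\end{proof}

\paragraph{The term $A_0$.}
Fix $u\in U$ and $v\in V$ with $u\le K\phi$. Note that $\phi\ge1$, and put $z=1/(4k\phi)$. Apply Lemma~\ref{lem:plant} with
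\[
a=vz,\qquad b=uz,\qquad I=[0,z],\qquad\lambda=zF(u).
\]
Condition (i) holds because each symbol concerned contributes at least $zF(v)\ge1/(4k)$. Since $F(u)\ge\max\{u,\phi\}$, we have $8\lambda\min\{k,1/b\}\ge2F(u)/(u+\phi)\ge e^{\Lambda_+}$. By \eqref{eq:uv},
\[
12\,nz\sigma\ge1+\Lambda_+ .
\]
If $\Lambda_->0$, then $\phi=F(u)\ge u$, and we can also take
\[
a=uz,\qquad b=vz,\qquad I=[z,1],\qquad\lambda=zF(v).
\]
Now each symbol in (i) contributes at least $zF(u)=1/(4k)$, and $8\lambda\min\{k,1/b\}=2e^{\Lambda_-}$. By \eqref{eq:uv}, $48\,nz\sigma L\ge\Lambda_-$. The two bounds give $\psi(u,v)\le15n/k$.

\paragraph{The term $A_+$.}
For $p,p'\in\Delta_k$ with $t=\TV(p,p')$, and $W=\{i:p_i>p_i'\}$, subadditivity gives
\[
D_F(p\|p')\ge\ell(p(W),p'(W))+\ell(1-p(W),1-p(W))\ge\ell(1,1-t).
\]
In the same way, $D_F(p\|p')\ge\ell(1-t,1)$. Consequently,
\begin{equation}\label{eq:tv}
D_F(p\|p')\ge1\quad\text{whenever }\TV(p,p')\ge\theta_+\text{ or }\TV(p,p')\ge\theta_-.
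\end{equation}

Write $\theta=\theta_+$. Fix $u=1+\eps\in U$ with $u\theta\le k/32$, and note that $\theta\le\eps/u$. Apply Lemma~\ref{lem:plant} with
\[
a=\frac\theta{4k\eps},\qquad z=a+\frac{4\theta}k,\qquad b=uz,\qquad I=[0,z],\qquad\lambda=zF(u).
\]
Here $a\le1/(4k)$ and $b\le1/(4k)+1/8\le1/4$, and (i) follows from \eqref{eq:tv}. We have $\lambda\min\{k,1/b\}\ge\theta F(u)/(4\eps)$. Also $b-a\le5u\theta/k$ and $b\ge u^2\theta/(4k\eps)$, so $d(a,b)\le100\,\theta\eps/k$. Therefore
\[
\frac{1+\log(\theta F(u)/\eps)}{\eps}\le\frac{1200\,n\theta}k .
\]
This applies in particular to $u_*$, where the left side is $1/(u_*-1)$. For general $u$, we have $\log\frac{\eps}{u\theta}\le\frac{\eps}{u_*\theta}=\frac{\eps}{u_*-1}$, and so
\[
\frac{\log(eF(u)/u)}{\eps}\le\frac{1+\log(\theta F(u)/\eps)}{\eps}+\frac1{u_*-1}\le\frac{2400\,n\theta}k.
\]
Thus $A_+\le2400\,n/k$.

\paragraph{The term $A_-$ when $\theta_-\le1/32$.}
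Write $\theta=\theta_-$ and $\bar v=1-16\theta\ge1/2$. For $v=1-\eps\in(0,\bar v]$, apply Lemma~\ref{lem:plant} with
\[
a=\frac{8\theta}{k\eps},\qquad z=a-\frac{4\theta}k=a\Bigl(1-\frac\eps2\Bigr),\qquad b=vz,\qquad I=[z,1],\qquad\lambda=zF(v).
\]
Again (i) follows from \eqref{eq:tv}. We have $v^2a\le b\le a\le1/(2k)$ and $k\lambda\ge4\theta F(v)/\eps$. The inequality $d(1,x)\le(1-x)\log(1/x)$ gives $d(a,b)\le32\,\theta\log(1/v)/k$. Therefore
\[
\frac{1+\log(\theta F(v)/\eps)}{\log(1/v)}\le\frac{384\,n\theta}k .
\]
By convexity, $\theta F(v)/\eps\ge1$. Taking $v=\bar v$, for which $\log(1/\bar v)\le32\theta$, shows that $1/\theta\le Cn\theta/k$. Since $\log(\eps/\theta)\le\log(1/v)/\theta$, it follows that
\[
\frac{\log F(v)}{\log(1/v)}\le\frac{384\,n\theta}k+\frac1\theta\le\frac{Cn\theta}k
\qquad\text{for all }v\le\bar v.
\]
For $\bar v<v\le v_*$, the left side is at most $32$ times its value at $\bar v$. Hence $\kappa+1\le Cn\theta/k$, and \eqref{eq:kappa} gives $A_-\le Cn/k$.

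\paragraph{The term $A_-$ when $\theta_->1/32$.}
Let $B$ be a large universal constant, chosen in Step~2. Set $r=Bn/k$ if this is at most $1$, and $r=\lceil Bn/k\rceil$ otherwise. It suffices to show that $r$ is admissible, since then $A_-\le64Bn/k$. Suppose it is not. Write $\mu_j=\mu_j(r)$ and $j_0=\lceil r\rceil$.

\emph{Step 1: a costly ratio for each count.}
We claim that there are $H\in\{j_0,j_0+1,\dots,\infty\}$ and points $v_j\in V$, for the integers $j_0\le j\le H$, such that
\begin{equation}\label{eq:vj}
F(v_j)\ge e^{\xi}\max\{1,(\mu_j/v_j)^j\},
\end{equation}
where $\xi=K\mu_{H+1}$ if $H<\infty$ and $\xi=0$ if $H=\infty$. Consider
\[
\xi_j:=\log\frac{w_j}{\mu_j}=j\log\frac jr+\sup_{v\in V}\Bigl(\log v+\frac{\log F(v)}j\Bigr).
\]
This is a convex function of $j$ with values in $(-\infty,\infty]$, because $\log F\ge0$ on $V$. If $\xi_j>0$ for all $j\ge j_0$, the claim holds with $H=\infty$. Otherwise, let $J\ge j_0$ be the first index with $\xi_J\le0$. As $r$ is not admissible, some $j_0\le H<J$ has $\xi_H>K\mu_{H+1}=\xi$. By convexity, $\xi_j>\xi$ for all $j_0\le j\le H$. So we can choose $v_j\in V$ with $F(v_j)\ge(e^\xi\mu_j/v_j)^j$. Since $v_j\le v_*\le w_J\le\mu_J\le\mu_j$, this implies \eqref{eq:vj}.

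\emph{Step 2: the prior, and samples with few repetitions.}
Group the symbols into $\lfloor k/2\rfloor$ pairs, each of total mass $\tau=1/\lfloor k/2\rfloor\le3/k$. If $k$ is odd, the leftover symbol has mass zero. We then move its estimated mass to symbol $1$, which does not increase the loss, by subadditivity. Independently for each pair, split its mass as $(\tau Y,\tau(1-Y))$ with $Y\sim\pi$. Put
\[
y_0=v_{j_0}/8,\qquad y_j=\min\{1/2,\ 8^jv_j/\mu_j\}\quad(j_0\le j\le H).
\]
The law $\pi$ gives weight $2^{-j-2}$ to each of $y_j$ and $1-y_j$, for $j=0$ and for $j_0\le j\le H$. Weights add if points coincide, and any remaining weight goes to $1/2$.

Let $M$ be the number of observations in a pair. These totals have a uniform multinomial law, whatever the values of $Y$. Assign the pair and its two symbols to class $0$ if $M\le j_0/100$, to class $j_0$ if $j_0/100<M\le j_0$, and to class $M$ if $M>j_0$. Let $m_j$ be the number of symbols in class $j$. Define the events
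\[
\mathcal E_1=\Bigl\{\tau\sum_{j'\ge j}m_{j'}\le64^{-j}\mu_j\ \text{ for all }j\ge j_0\Bigr\},\qquad
\mathcal E_2=\{\text{every pair has }M\le H\},
\]
and $\mathcal E=\mathcal E_1\cap\mathcal E_2$. Both events are decreasing in the totals. We claim that
\begin{equation}\label{eq:E}
\bbP(\mathcal E)\ge e^{-\xi}/4 .
\end{equation}

Take first a sample whose size is Poisson with mean $8n$. The totals are then independent Poisson variables with mean at most $24r/B$. Let $\alpha_j$ be the probability that a pair has class at least $j$. The bound $\bbP(M\ge t)\le(e\,\bbE M/t)^t$ gives
\[
\alpha_j\le(24e/B)^j\mu_j\qquad\text{if }j>j_0\text{ or }j=j_0=1.
\]
If $j=j_0\ge2$, then $r=j$ and $\mu_j=1$, and the same bound gives $\alpha_j\le(2400e/B)^{j/100}$. Choose $B\ge2(24e)^2$ so large that $\alpha_j\le1000^{-j}\mu_j$ in every case.

By Markov's inequality, $\mathcal E_1$ fails with probability at most $\sum_{j\ge1}2(64/1000)^j<1/2$. If $H<\infty$, then $\mathcal E_2$ has probability at least $e^{-k\alpha_{H+1}}$. We have $k\alpha_{H+1}\le\xi$. Since $\mu_{H+1}\le r\le2Bn/k$, we also have $k\alpha_{H+1}\le k(24e/B)^2r\le n$. Decreasing events of independent variables are positively correlated \citep{harris}. So, whether or not $H$ is finite, $\mathcal E$ has probability at least $\frac12e^{-\min\{\xi,n\}}$ in the Poisson model.

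The Poisson sample size is below $n$ with probability at most $e^{-4n}\le e^{-n}/4$. Conditionally on any size at least $n$, the decreasing event $\mathcal E$ is no more likely than it is with exactly $n$ observations. This proves \eqref{eq:E}.

\emph{Step 3: the posterior loss.}
Fix a sample in $\mathcal E$, and let $Q_j$ be the mass that $q$ gives to class $j$. Call class $j$ \emph{large} if $Q_j\ge2^{-j-2}$. The large classes carry total mass at least $1/2$. We show that each of them contributes at least $Q_je^\xi/4$ to the posterior expected loss.

Consider a symbol seen $t$ times in a pair with total $M$. The posterior law of its share of the pair is proportional to $y^t(1-y)^{M-t}\pi(dy)$, and the normalizing constant is at most $1$. As $y_j\le1/2$, its mass equals $\tau y_j$ with posterior probability at least $2^{-j-2}y_j^M$. If all totals in class $j$ are at most $M_j$, subadditivity shows that the class contributes at least
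\begin{equation}\label{eq:post}
2^{-j-2}\,y_j^{M_j}\,Q_j\,F\Bigl(\frac{\tau m_jy_j}{Q_j}\Bigr).
\end{equation}

Let $j\ge j_0$ be a large class. On $\mathcal E$ we have $j\le H$ and $\tau m_j/Q_j\le8^{-j}\mu_j$. Suppose first that $y_j=8^jv_j/\mu_j$. Then the argument of $F$ in \eqref{eq:post} is at most $v_j$, and $2^{-j-2}y_j^j\ge(v_j/\mu_j)^j$. By \eqref{eq:vj}, the contribution is at least $Q_je^\xi$. Suppose instead that $8^jv_j/\mu_j>1/2$. The true mass of the class is then $\tau m_j/2\le v_jQ_j$, for all values of $Y$. By subadditivity and \eqref{eq:vj}, the contribution is at least $Q_jF(v_j)\ge Q_je^\xi$.

Now let class $0$ be large, and write $v=v_{j_0}$. Since $\tau m_0\le2$ and $Q_0\ge1/4$, the argument of $F$ in \eqref{eq:post} is at most $v$. If $j_0=1$, we can take $M_0=0$, and $F(v)\ge e^\xi$. If $j_0\ge2$, then $\mu_{j_0}=1$ and $F(v)\ge e^\xi v^{-j_0}$. Also $v<31/32$ implies $y_0=v/8\ge v^{100}$, so $y_0^{j_0/100}\ge v^{j_0}$. In both cases the contribution is at least $Q_0e^\xi/4$.

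The posterior expected loss is thus at least $e^\xi/8$ on $\mathcal E$. By \eqref{eq:E}, the Bayes risk of $q$ is at least $1/32>\eta$. This contradiction shows that $r$ is admissible, and completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:rates}}

In this proof, implied constants may depend on $f$. By \eqref{eq:main}, it suffices to bound $A_+$, $A_-$ and $A_0$ from above uniformly in $K$, and from below for large $K$. We use
\begin{equation}\label{eq:Psi}
\psi(u,v)\le\frac{\Psi(F(u),F(v))}{\sigma},\qquad
\Psi(x,y)=\min\{x,y\}\Bigl(1+\log_+\frac xy+\frac1L\log_+\frac yx\Bigr).
\end{equation}
Since $L\ge1$, the function $\Psi$ is nondecreasing in each argument.

(a) If $f(0)=f'(\infty)=\infty$, take $u$ large and $v$ with $F(v)\ge F(u)$. Then $\psi\ge F(u)/u$, so $A_0=\infty$. If the growth condition at infinity fails, then $A_+\to\infty$ as $K\to\infty$. If the one at zero fails, then $A_-=\infty$ by \eqref{eq:kappa}.

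Conversely, let $f$ be tame and fix $\delta$. The growth conditions bound $A_+$, $\kappa$ and $A_-$. For $A_0$, note that $\sigma\ge\theta_+^2u$ and $\Lambda_-/L\le\kappa$. If $f(0)<\infty$, then $\phi=O(1)$ and $\Lambda_+=O(u)$. If $f'(\infty)<\infty$, then $\phi=O(u)$ and $\Lambda_+=O(1)$. Either way $\psi$ is bounded.

(b) Tameness is necessary by (a). Taking $u=u_*$ gives $\delta A_+\ge f(u_*)/(u_*-1)^2$. If $\theta_-\le1/4$, then $F(1-2\theta_-)\ge2$ and \eqref{eq:kappa} give $\delta A_-\ge cf(v_*)/(1-v_*)^2$. Every $t$ near $1$ with $f(t)>0$ equals $u_*$ or $v_*$ for some small $\delta$. So $f(t)=O((t-1)^2)$ is necessary.

Conversely, the conditions give a constant $M$ such that
\[
f(u)\le M(u-1)^2e^{M(u-1)}\quad(u>1),\qquad f(v)\le M(1-v)^2v^{-M}\quad(v<1).
\]
Hence $1/\theta_\pm=O(\delta^{-1/2})$. Using $\log x\le2\sqrt x$, the supremum in $A_+$ and the number $\kappa$ are also $O(\delta^{-1/2})$. Thus $A_\pm=O(1/\delta)$. For $A_0$, note that $(u-1)^2\le\sigma u$ and $(1-v)^2\le\sigma/u$. If $f(0)<\infty$, then for some constant $M'$ we have $f(v)\le M'\sigma/u$ and $f(u)\le M'(\sigma/u)e^{M'u}$. If $f'(\infty)<\infty$, we have instead $f(u)\le M'\sigma$ and $f(v)\le M'\sigma v^{-M}$. In both cases \eqref{eq:Psi} gives $\psi=O(1/\delta)$.

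(c) Tameness is again necessary. If $f$ is positive somewhere on each side of $1$, a fixed pair $(u,v)$ gives $A_0=\Omega(1/\delta)$. If $f$ is positive everywhere on one side, the corresponding $\theta_\pm$ tends to $0$ with $\delta$. Taking $u=2$ or $v=1/2$ then shows $A_\pm/\log(1/\delta)\to\infty$. This proves necessity.

Conversely, under the stated conditions $A_0=0$, and one of $U$ and $V$ is empty. On the other side, $\theta_\pm\ge1-1/\gamma$, and the growth condition gives $A_\pm=O(\log(1/\delta))$. \qed

\subsection{Proof of Corollary~\ref{cor:hs}}

Let $f(t)=(t-\gamma)_+/\delta_1+f_2(t)$, where $f_2$ is $0$, $(t-1)_+/\delta_2$ and $(1-\gamma t)_+/\delta_2$ in the three cases. The sample size sought lies between $n_f(k,2)$ and $n_f(k,1/2)$. We apply \eqref{eq:main} and absorb constant factors into $\delta_1$ and $\delta_2$. It then suffices to evaluate the three terms for $F=f$ and $K\ge3$. The point $\bar u=1+2\eps\le3$ lies in $U$ and satisfies the constraints in $A_+$ and $A_0$. For the upper bounds, we use that $x\mapsto x^{-1}\log(ex/s)$ decreases on $x\ge s$.

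In (a) and (c), $\theta_+\asymp\eps$, and on $U$ we have $u-1\ge\eps$ and $F(u)\le(u-1)/\delta_1$. Comparing with the value at $\bar u$ gives $A_+\asymp\eps^{-2}\log(\eps/\delta_1)$. As $V$ is empty in (a), this proves (a).

In (b), $V$ is empty and $\theta_+=\delta_2$. On $U$ we have $u-1\ge\delta_2$ and
\[
F(u)\le2(u-1)\max\{1/\delta_2,\ \ind{u>\gamma}/\delta_1\}.
\]
Comparing with the values at $u_*$ and $\bar u$, the supremum in $A_+$ is of order $1/\delta_2+\eps^{-1}\log(\eps/\delta_1)$. This proves (b).

In (c), let $\Gamma=(1+|\log(\delta_1/\delta_2)|)/(\eps\max\{\delta_1,\delta_2\})$. For $u\in U$ and $v\in V$, we have $F(u)\le(u-v)/\delta_1$, $F(v)\le(u-v)/\delta_2$ and $u/(u-v)\le2/\eps$. So \eqref{eq:Psi} gives $A_0\le2\Gamma$. At the pair $(\bar u,1/\bar u)$ we have $\sigma\asymp\eps^2$, $L\asymp1$, $F(u)=\eps/\delta_1$, $F(v)\asymp\eps/\delta_2$ and $\phi\ge u$, so $A_0\asymp\Gamma$. Finally, $\theta_-\ge\eps/2$, and on $V$ we have $\log(1/v)\ge\eps/2$ and $F(v)\le\log(1/v)/\delta_2$. By \eqref{eq:kappa}, $A_-\le C\eps^{-2}\log(\eps/\delta_2)$. Both $A_+$ and $A_-$ are therefore at most $C\Gamma$, which proves (c). \qed

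\end{document}
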